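# Lower Bounds on Every Data Matrix for Constant-Step SPDC with Adaptive Coordinate Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic primal-dual coordinate method (SPDC) trains a linear predictor by updating one random dual coordinate per iteration. Liu, Wang and So (2021) adapted its sampling probabilities to the iterates and, under an additional assumption, improved the constant in its convergence rate. We bound how far this approach can go. Fix any nonzero data matrix of rank $r$. In the ill-conditioned regime, consider the worst-case mean-square rate over smooth convex losses and strongly convex, not necessarily decomposable, regularizers. We allow any constant step-size parameters tuned to the matrix and the curvature constants, and any sampling rule with positive probabilities, even one that knows the solution. We prove that the rate exceeds that of fixed row-norm sampling by a factor of at most $O(\log(2+r))$. The factor is $O(1)$ for well-conditioned matrices with equal row norms and, with high probability, for Gaussian matrices. We also show that the implementable method of Liu et al., with mixing weight $\delta=0.8$, diverges in mean square at the standard SPDC step sizes on a one-dimensional ridge regression problem.

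*Keywords:* primal-dual methods; adaptive importance sampling; lower bounds; mean-square stability; Dvoretzky's theorem

## 1. Introduction

Regularized empirical risk minimization with a linear predictor is the problem

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x),\tag{1}$$

where $a_1^\top,\dots,a_n^\top$ are the rows of a data matrix $A$, each $\phi_i$ is convex and $(1/\gamma)$-smooth, and $g$ is $\lambda$-strongly convex. Let $\mathcal P(A,\lambda,\gamma)$ be the class of all such problems. Conjugating the losses gives

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^n}\ \frac1n y^\top Ax-\frac1n\sum_{i=1}^n\phi_i^*(y_i)+g(x),\tag{2}$$

which has a unique saddle point $(x^*,y^*)$. With $\|\cdot\|$ denoting the Euclidean norm, put

$$\mathcal E_t=\mathbb E\big[\|x^t-x^*\|^2+\|y^t-y^*\|^2\big],\qquad \bar R=\frac1n\sum_{i=1}^n\|a_i\|,\qquad T_A=\bar R\sqrt{\frac n{\lambda\gamma}}.$$

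SPDC (Zhang and Xiao, 2017) solves (2) by updating one dual coordinate at a time. With the fixed probabilities $p_i=\frac1{2n}+\frac{\|a_i\|}{2n\bar R}$, and parameters depending only on $n,\bar R,\lambda,\gamma$, it satisfies

$$\mathcal E_t=O\Big(\big(1-\tfrac1{2n+2T_A}\big)^t\Big)\quad\text{as }t\to\infty\tag{3}$$

on every problem in the class (Theorem 2 of the arXiv version, with $\alpha=1/2$).

Probabilities that follow the iterates can improve the progress of a single coordinate step considerably (Csiba et al., 2015; Perekrestenko et al., 2017; Stich et al., 2017). For SPDC, Shibagaki and Takeuchi (2017) sample according to optimality violations, and Liu et al. (2021) sample according to gradient maps. The latter prove linear convergence of their implementable method, SPDC-AIS, with reduced step sizes and under a condition on the iterates. For an ideal form of their rule, under an assumption on the gradient maps, they improve the constant in the rate of SPDC. One may then hope that a better rule would permit much larger steps, and hence a polynomially faster guarantee, at least on favorable data.

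Existing lower bounds do not decide this question. Lan and Zhou (2018) consider a fixed sampling distribution, and Arjevani and Shamir (2016) consider oblivious algorithms. Woodworth and Srebro (2016) allow adaptive queries, but their components are specially constructed high-dimensional functions, not losses of linear predictions on a prescribed matrix. For prescribed data, Chambolle et al. (2018) and Hanzely and Richtárik (2019) optimize or bound convergence estimates over fixed samplings. Défossez and Bach (2015) study stable step sizes and fixed samplings for least-mean-squares. We know of no earlier lower bound for SPDC that covers every matrix and every adaptive rule.

We prove such a bound in terms of

$$\chi(A)=\frac{r\,\|A\|_{2\to1}^2}{(n\bar R)^2}\le r,\qquad r=\operatorname{rank}A,\qquad \|A\|_{2\to1}=\max_{\|x\|=1}\|Ax\|_1 .$$

Suppose that $T_A$ is at least a constant multiple of $n\log(2+\chi(A))$. Theorem 1 shows that, with constant parameters and positive probabilities, adaptivity improves the exponent in the guarantee (3) by a factor of at most $O(\log(2+\chi(A)))$. The proof finds, for any data matrix, a subspace on which the predictions cannot concentrate on a few examples. On that subspace, large steps create noise that no rule can suppress.

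Theorem 2 concerns SPDC-AIS itself. Liu et al. multiply the standard step sizes by $1-\delta$, where $\delta$ is the weight of the adaptive part of the distribution. We show that, for large $n$, this reduction is necessary up to a factor of $2\sqrt2$.

## 2. ARBITRARY ADAPTIVE SAMPLING

This section describes the class of methods and proves the lower bound for it.

### 2.1. Adaptive SPDC

Algorithm 1 is the iteration of Liu et al. (2021), with the choice of probabilities left open and a separate dual step size for each coordinate.

---

**Algorithm 1** Adaptive SPDC

**Input:** $\tau>0$, $\sigma_1,\dots,\sigma_n>0$, $\theta\in[0,1]$, and initial points $x^0=\bar x^0$, $y^0$.

**For** $t=0,1,2,\dots$, choose a probability vector $p^t$ with positive entries, draw $i=i_t$ from $p^t$, and set

$$\begin{aligned}
y_i^{t+1}&=\arg\max_{\beta}\Big\{\langle a_i,\bar x^t\rangle\beta-\phi_i^*(\beta)-\frac{np_i^t}{2\sigma_i}(\beta-y_i^t)^2\Big\},\qquad y_j^{t+1}=y_j^t\ \ (j\ne i),\\
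x^{t+1}&=\operatorname{prox}_{\tau g}\Big(x^t-\frac\tau nA^\top y^t-\frac{\tau(y_i^{t+1}-y_i^t)}{np_i^t}a_i\Big),\\
\bar x^{t+1}&=x^{t+1}+\theta(x^{t+1}-x^t).
\end{aligned}$$

---

A *sampling rule* is any measurable way of choosing $p^t$ from the past and from auxiliary randomness. It may use the whole problem and its solution at no cost, and its probabilities need not be bounded away from zero. We write $\mathbb E_t$ for expectation conditional on everything preceding the draw of $i_t$.

Call $\mu$ *attainable* if there are parameters $\tau,\sigma_1,\dots,\sigma_n,\theta$ such that, for every problem in $\mathcal P(A,\lambda,\gamma)$ and every initial point, some rule achieves $\mathcal E_t=O(e^{-\mu t})$. Thus the parameters may depend on $A,\lambda,\gamma$, as in the convergence theorems above, while the rule and the hidden constant may depend on everything. Let $\mu^*$ be the supremum of the attainable rates.

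### 2.2. Lower Bound Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for every $A\ne0$ and all $\lambda,\gamma>0$ with $T_A\ge Cn\log(2+\chi(A))$,*

$$\frac1{4T_A}\ \le\ \mu^*\ \le\ \frac{C\log(2+\chi(A))}{T_A}.$$

*More precisely, for every choice of parameters in Algorithm 1, there are a quadratic problem in $\mathcal P(A,\lambda,\gamma)$ and an initial point on which every sampling rule satisfies*

$$\limsup_{t\to\infty}\frac1t\log\mathcal E_t\ \ge\ -\frac{C\log(2+\chi(A))}{T_A}.$$

The bound $\mu^*\ge1/(4T_A)$ is (3). For the other bound, we show that large steps are unstable and small steps are slow. Below, $\lesssim$ and $\gtrsim$ hide absolute constants, and $P_V$ is the orthogonal projection onto $V$. We use two classical results.

**Fact 1** (Grothendieck–Pietsch factorization; see Tropp, 2009, Theorem 2.2). *If $\sum_i|\langle z_i,x\rangle|\le s\|x\|$ for all $x$, then there is a probability vector $q'$ such that $\sum_i\langle z_i,x\rangle^2/q_i'\le\frac\pi2s^2\|x\|^2$ for all $x$, where $0/0=0$.*

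**Fact 2** (Milman's form of Dvoretzky's theorem; see Milman and Schechtman, 1986). *There is an absolute $c_0\in(0,1]$ with the following property. Let $\varphi\le L\|\cdot\|$ be a seminorm on $\mathbb R^m$ with mean $M>0$ on the unit sphere, and let $1\le m'\le c_0m(M/L)^2$. With probability at least $1/2$, a uniformly random subspace of dimension $m'$ satisfies $\varphi(x)\ge M\|x\|/2$ at all its points.*

Fact 2 is usually stated for norms, with any fixed accuracy in place of $1/2$. Adding a small multiple of $\|\cdot\|$ gives the seminorm case.

The next lemma supplies the subspace. It adapts the standard construction of Euclidean sections in spaces of cotype 2 (Figiel et al., 1977; Milman and Pisier, 1986), keeping track of the individual rows.

**Lemma 1.** *There is an absolute $c_1>0$ such that every $A\neq0$ admits a number $\Psi\gtrsim n\bar R/\log(2+\chi(A))$, a subspace $U\ne\{0\}$, an index set $I$, a probability vector $q$ with all $q_i\ge1/(2n)$, and a number $L>0$ with $1/n\le L^2\le\pi$, for which the vectors $u_i=P_Ua_i/(\Psi q_i)$ satisfy*

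$$\sum_{i\in I}q_i\langle u_i,x\rangle^2\le L^2\|x\|^2,\qquad \sum_{i\in I}q_i|\langle u_i,x\rangle|\ge\frac L{20}\|x\|\qquad(x\in U),\tag{4}$$

*and $\|u_i\|\ge c_1$ for all $i\in I$.*

*Proof.* Construct an orthonormal basis $b_1,\dots,b_r$ of the row space by letting $b_k$ maximize $\|Ab\|_1$ over its unit vectors orthogonal to $b_1,\dots,b_{k-1}$. Put $s_k=\|Ab_k\|_1$ and $\Psi=\max_k\sqrt k\,s_k$. The $s_k$ are nonincreasing, and $s_1=\|A\|_{2\to1}$.

Let $V_j=\operatorname{span}\{b_k:2^j\le k<2^{j+1}\}$, and let $\xi$ be a standard Gaussian vector in $V_j$. Then

$$\sum_i\|P_{V_j}a_i\|=\sqrt{\pi/2}\;\mathbb E\|A\xi\|_1\le\sqrt{\pi/2}\;2^{j/2}s_{2^j}.$$

Summing over $j$ gives

$$n\bar R\le\sqrt{\pi/2}\sum_{j\ge0:\,2^j\le r}\min\{\Psi,\,2^{j/2}s_1\}.$$

By a geometric series, the terms with $2^{j/2}s_1\le n\bar R/10$ contribute less than $n\bar R/2$. The other indices satisfy $r/(100\chi(A))<2^j\le r$, so there are $O(\log(2+\chi(A)))$ of them. This proves the bound on $\Psi$.

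Let $k$ attain the maximum defining $\Psi$. Let $V=\operatorname{span}\{b_j:\lfloor k/2\rfloor<j\le k\}$, which has dimension $m=\lceil k/2\rceil$. For $x\in V$ we have $\|Ax\|_1\le s_{\lfloor k/2\rfloor+1}\|x\|\le\Psi\|x\|/\sqrt m$. The triangle inequality for the vectors $(|\langle a_i,b_j\rangle|)_j\in\mathbb R^m$ gives

$$\sum_i\|P_Va_i\|\ge\sqrt m\,s_k\ge\Psi/\sqrt2.$$

Apply Fact 1 to the vectors $P_Va_i$. Set $q_i=(q_i'+1/n)/2$, $v_i=P_Va_i/(\Psi q_i)$, and $L=\sqrt{\pi/m}$. Then

$$\sum_iq_i\langle v_i,x\rangle^2\le L^2\|x\|^2\quad(x\in V),\qquad\sum_iq_i\|v_i\|\ge1/\sqrt2.$$

Hence the first inequality in (4) holds for any $U\subseteq V$ and any $I$.

Let $I_0=\{i:\|v_i\|\ge1/4\}$ and $\varphi(x)=\sum_{i\in I_0}q_i|\langle v_i,x\rangle|$. Then $\varphi\le L\|\cdot\|$, and the mean of $\varphi$ on the unit sphere of $V$ is at least

$$\Big(\frac1{\sqrt2}-\frac14\Big)\sqrt{\frac2{\pi m}}\ge\frac L5.$$

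Put $m'=\lfloor c_0m/25\rfloor$. If $m'<12800$, then $L\gtrsim1$. In this case choose a unit vector $x\in V$ with $\varphi(x)\ge L/5$, and take $U=\mathbb Rx$ and $I=\{i:|\langle v_i,x\rangle|\ge L/10\}$. All the claims follow.

Otherwise, let $U$ be a uniformly random $m'$-dimensional subspace of $V$. With probability at least $1/2$, Fact 2 gives $\varphi(x)\ge L\|x\|/10$ on $U$. For $i\in I_0$, the ratio $\|P_Uv_i\|^2/\|v_i\|^2$ is beta distributed, with mean $m'/m$ and variance at most $2m'/m^2$. Let $J\subseteq I_0$ be the set on which this ratio is below $m'/(2m)$. By the inequalities of Chebyshev and Markov, $\sum_{i\in J}q_i\le32/m'\le1/400$ with probability at least $3/4$.

Fix $U$ satisfying both events, and put $I=I_0\setminus J$. By Cauchy–Schwarz, removing $J$ lowers $\varphi(x)$ by at most $L\|x\|/20$, which proves (4). Finally, $\|u_i\|\ge\frac14\sqrt{m'/(2m)}\gtrsim1$ on $I$. □

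Fix the objects given by Lemma 1, and define

$$\sigma=\min_i\sigma_i,\qquad \ell=\tau\lambda,\qquad \nu=\frac{\sigma\gamma}n,\qquad \Gamma=\max\Big\{2n\gamma,\frac n\sigma\Big\},\qquad \omega=\frac{\tau\Psi^2}{n\Gamma}.$$

For $\Lambda>0$, consider the problem

$$\phi_i(z)=\begin{cases}z^2/(2\Gamma q_i),&i\in I,\\0,&i\notin I,\end{cases}\qquad g(x)=\frac\lambda2\|x\|^2+\frac\Lambda2\|P_{U^\perp}x\|^2.\tag{5}$$

It belongs to $\mathcal P(A,\lambda,\gamma)$ because $\Gamma q_i\ge\gamma$, and its saddle point is the origin.

**Proposition 1.** *There is an absolute constant $K$ with the following property. Suppose that $\omega\ge K^4\max\{1,n\ell\}$, $x^0\in U\setminus\{0\}$, and $y^0=0$. For all sufficiently large $\Lambda$, every sampling rule has $\sup_t\mathcal E_t=\infty$ on problem (5).*

Inequality (4) spreads the predictions over many examples. The difficulty is that the noise depends on the predictions minus the dual variables, and the rule can steer the dual variables. We show that it cannot do so quickly enough. We use exponentially weighted norms, as in input-output stability theory (Desoer and Vidyasagar, 1975).

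*Proof.* No constant hidden in $\lesssim$ depends on $K$, which is chosen large at the end.

*Step 1: rescaling.* Equip $\mathbb R^I$ with the inner product $\langle Z,Z'\rangle=\sum_{i\in I}q_iZ_iZ_i'$ and its norm. Define $Q:U\to\mathbb R^I$ by $(QX)_i=\langle u_i,X\rangle$. Then $\|Q\|\le L$ and $Q^*Z=\sum_{i\in I}q_iZ_iu_i$.

The coordinates $y_i^t$ with $i\notin I$ remain zero. Put $X^t=P_Ux^t$ and $\bar X^t=P_U\bar x^t$. For $i\in I$, put

$$Z_i^t=\frac{\Gamma y_i^t}\Psi,\qquad u_i'=\frac{P_{U^\perp}a_i}{\Psi q_i},\qquad f_i^t=\langle u_i',\bar x^t\rangle,\qquad h_i^t=\frac{q_i}{q_i+np_i^t/(\sigma_i\Gamma)},$$

and let $G^t=Q\bar X^t+f^t-Z^t$. Since $\sigma_i\Gamma\ge n$, we have $q_i/(q_i+p_i^t)\le h_i^t\le1$. When $i=i_t\in I$, Algorithm 1 reads

$$\begin{gathered}
Z_i^{t+1}=Z_i^t+h_i^tG_i^t,\qquad (1+\ell)X^{t+1}=X^t-v^t-N^t,\\
v^t=\omega Q^*Z^t,\qquad N^t=\omega\frac{q_i}{p_i^t}h_i^tG_i^tu_i .
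\end{gathered}\tag{6}$$

When $i_t\notin I$, the primal equation holds with $N^t=0$, and $Z^{t+1}=Z^t$.

*Step 2: weighted norms.* Put $\beta=\omega L^2$ and $\varepsilon=K\beta$. Since $L^2\ge1/n$, we have $\ell\le\beta/K^4$. Define

$$w=\begin{cases}1/K,&\omega L\ge K,\\1/(1+\varepsilon),&\omega L<K,\end{cases}\qquad [\![Y]\!]^2=\sum_{t\ge0}w^t\,\mathbb E\|Y^t\|^2.$$

Suppose that a rule keeps $\mathcal E_t$ bounded. Then $[\![x]\!]$ and $[\![Z]\!]$ are finite, and (6) gives

$$[\![N]\!]\le\big(1+(1+\ell)w^{-1/2}\big)[\![X]\!]+\omega L[\![Z]\!].\tag{7}$$

The component $X'^t=P_{U^\perp}x^t$ starts at zero. It obeys the primal equation in (6) with $u_i'$ in place of $u_i$ and $1+\ell+\tau\Lambda$ in place of $1+\ell$. Since $\|u_i\|\ge c_1$, it follows that

$$\tau\Lambda[\![X']\!]\le B\big([\![Z]\!]+[\![N]\!]\big),\qquad [\![f]\!]\le B[\![X']\!],$$

where $B$ depends on neither $\Lambda$ nor the rule. By (7), all $\Lambda$ above a threshold independent of the rule give

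$$[\![f]\!]\le\eta\big(L[\![X]\!]+[\![Z]\!]\big),\qquad\eta=\min\{1/K,\varepsilon\}.$$

For given probabilities, all these relations are homogeneous. We may therefore divide every process by $[\![X]\!]>0$ and assume $[\![X]\!]=1$. Put $z=[\![Z]\!]/L$ and $\zeta=1+z$, so that $[\![f]\!]\le\eta L\zeta$. With $X^{-1}=X^0$, the delayed sequence $(X^{t-1})_{t\geq 0}$ has weighted norm at most $\sqrt2$. Hence $1/2\le[\![\bar X]\!]\le4$.

*Step 3: a lower bound on the noise.* Let $\rho=1/1600$. By (4) and Cauchy–Schwarz, the set

$$\{i\in I:|\langle u_i,\bar X^t\rangle|\ge L\|\bar X^t\|/40\}$$

has $q$-mass at least $\rho$. Taking $x=u_i$ in (4) shows that $q_i\le L^2/c_1^2$ on $I$.

Let $S=\lfloor\rho c_1^2/(2L^2)\rfloor$. Remove from this set the indices drawn in the preceding $S$ iterations, which have mass at most $\rho/2$. Also remove those with $p_i^t>4q_i/\rho$, which have mass at most $\rho/4$. The remaining set $H_t$ has mass at least $\rho/4$.

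On $H_t$ we have $q_i/p_i^t\ge\rho/4$ and $h_i^t\ge\rho/5$. Thus

$$\mathbb E_t\|N^t\|^2=\omega^2\sum_{i\in I}\frac{q_i^2}{p_i^t}(h_i^tG_i^t)^2\|u_i\|^2\gtrsim\omega^2\sum_{i\in H_t}q_i(G_i^t)^2.$$

Moreover, $Q\bar X^t=G^t-f^t+Z^{t-S}$ on $H_t$, where $Z^s=0$ for $s\le0$. The triangle inequality on $H_t$ yields

$$L\|\bar X^t\|\lesssim\omega^{-1}\big(\mathbb E_t\|N^t\|^2\big)^{1/2}+\|f^t\|+\|Z^{t-S}\|.$$

Taking weighted norms and dividing by $L$, we obtain

$$1\lesssim\frac{[\![N]\!]}{\omega L}+\eta\zeta+w^{S/2}z.\tag{8}$$

We now show that the right-hand side is $\lesssim K^{-1/2}$, which is a contradiction for large $K$.

*Step 4: the case $\omega L\ge K$.* Each $Z_i^{t+1}$ is a convex combination of $Z_i^t$ and $(Q\bar X^t+f^t)_i$. Hence $\|Z^{t+1}\|^2\le\|Z^t\|^2+\|Q\bar X^t+f^t\|^2$. As $Z^0=0$, this gives $z^2\le\big(z^2+(5+z)^2\big)/K$, so $z\lesssim K^{-1/2}$. By (7) and $\ell\le\omega L^2/K^4$,

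$$\frac{[\![N]\!]}{\omega L}\le\frac{1+(1+\ell)\sqrt K}{\omega L}+Lz\lesssim K^{-1/2}.$$

All three terms in (8) are therefore $\lesssim K^{-1/2}$.

*Step 5: the case $\omega L<K$.* Here $L<K^{-3}$, $\beta<K^{-2}$, and $\eta=\varepsilon<1/K$. We have $[\![G]\!]\le5L\zeta$. The probabilities cancel in $\mathbb E_tN^t=\omega\sum_iq_ih_i^tG_i^tu_i$, so

$$[\![v]\!]\le\beta\zeta,\qquad[\![\mathbb E_tN^t]\!]\le5\beta\zeta.$$

Squaring the primal equation in (6) gives

$$\mathbb E_t\|N^t\|^2=(1+\ell)^2\,\mathbb E_t\|X^{t+1}\|^2-\|X^t-v^t\|^2+2\langle X^t-v^t,\mathbb E_tN^t\rangle.$$

Take expectations and sum with weights $w^t$. Using $\sum_tw^t\mathbb E\|X^{t+1}\|^2=(1+\varepsilon)(1-\|X^0\|^2)$, we get

$$[\![N]\!]^2+\|X^0\|^2\le(1+\varepsilon)(1+\ell)^2-1+2\beta\zeta+10(1+\beta\zeta)\beta\zeta\lesssim\Theta,\tag{9}$$

where $\Theta=\varepsilon+\beta\zeta^2$. The increments $\Delta^t=X^{t+1}-X^t=-(\ell X^t+v^t+N^t)/(1+\ell)$ consequently satisfy

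$$[\![\Delta]\!]^2\lesssim\Theta,\qquad[\![\mathbb E_t\Delta^t]\!]\le7\beta\zeta.\tag{10}$$

It remains to bound $\zeta$. With $\Delta^{-1}=0$, put

$$e^t=QX^t-Z^t,\qquad F^t=\theta Q\Delta^{t-1}+f^t,\qquad D^t=Z^{t+1}-Z^t.$$

Then $G^t=e^t+F^t$ and $e^{t+1}=e^t-D^t+Q\Delta^t$. Since $0\le h_i^t\le1$, we have $\langle G^t,D^t\rangle\ge\|D^t\|^2$. Therefore

$$\begin{aligned}\|e^{t+1}\|^2-\|e^t\|^2&\le-\|D^t\|^2+2\langle D^t,F^t-Q\Delta^t\rangle+\|Q\Delta^t\|^2+2\langle e^t,Q\Delta^t\rangle\\&\le\|F^t-Q\Delta^t\|^2+\|Q\Delta^t\|^2+2\langle e^t,Q\Delta^t\rangle.\end{aligned}$$

The weighted sum of the expected left-hand sides is $\varepsilon[\![e]\!]^2-(1+\varepsilon)\|e^0\|^2$, and $\|e^0\|\le L\|X^0\|$. On the right, $[\![F]\!]^2\lesssim L^2\Theta$ by (10) and $\eta^2\le\beta$. In the last term we may replace $\Delta^t$ by $\mathbb E_t\Delta^t$ under the expectation, and $[\![e]\!]\le L\zeta$. Hence (9) and (10) give

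$$\varepsilon[\![e]\!]^2\lesssim L^2\Theta=L^2\varepsilon\,(1+\zeta^2/K).$$

As $\zeta\le2+[\![e]\!]/L$, we obtain $\zeta^2\lesssim1+\zeta^2/K$. Thus $\zeta\lesssim1$ for large $K$.

Now (9) gives $[\![N]\!]/(\omega L)\lesssim\sqrt{K/\omega}\le K^{-3/2}$. Also $S\gtrsim L^{-2}$, because $L<K^{-3}$, so $w^S\le1/(S\varepsilon)\lesssim1/(K\omega)$. Again all three terms in (8) are $\lesssim K^{-1/2}$. □

We next treat small step sizes.

**Lemma 2.** *For each of the following bounds, there are a quadratic problem in $\mathcal P(A,\lambda,\gamma)$ and an initial point on which it holds under every sampling rule:*

*(i) $\mathcal E_t\ge e^{-2\ell t}$;*

*(ii) $\mathcal E_t\ge e^{-8\nu t}$, provided that $\nu\le1/4$.*

*Proof.* For (i), take all $\phi_i=0$, $g=\frac\lambda2\|\cdot\|^2$, $\|x^0\|=1$, and $y^0=0$. Then $x^t=(1+\ell)^{-t}x^0$.

For (ii), choose $j$ with $\sigma_j=\sigma$. Take $\phi_j(z)=z^2/(2\gamma)$, all other losses zero, and $g=\frac\Lambda2\|\cdot\|^2$ with $\Lambda\ge\lambda$ large. Start from $y_j^0=1$, with all other variables zero. Put $G^t=\langle a_j,\bar x^t\rangle/\gamma-y_j^t$. If $j$ is drawn, then $y_j$ changes by $\nu G^t/(p_j^t+\nu)$. Hence $Y_t=\mathbb E|y_j^t|$ and $\xi_t=\mathbb E\|x^t\|$ satisfy

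$$Y_{t+1}\ge Y_t-\nu\,\mathbb E|G^t|,\qquad(1+\tau\Lambda)\xi_{t+1}\le\xi_t+\frac{\tau\|a_j\|}n\big(Y_t+\mathbb E|G^t|\big).$$

Let $\eta=\gamma/(1+4\|a_j\|)$ and $\xi_{-1}=0$. We prove by induction that $\xi_t\le\eta Y_t$ and $\xi_{t-1}\le2\eta Y_t$. These inequalities give $\mathbb E\|\bar x^t\|\le4\eta Y_t$, and so $\mathbb E|G^t|\le2Y_t$. Thus $Y_{t+1}\ge(1-2\nu)Y_t\ge Y_t/2$. For $\Lambda$ large, independently of $t$ and the rule, we also get $\xi_{t+1}\le\eta Y_t/2$. This closes the induction, and $\mathcal E_t\ge Y_t^2\ge(1-2\nu)^{2t}\ge e^{-8\nu t}$. □

*Proof of Theorem 1.* Put $\mu_0=\sqrt{n\lambda\gamma}/\Psi$. By Lemma 1, $\mu_0\lesssim\log(2+\chi(A))/T_A$. For $C$ large, the hypothesis therefore gives $4K^2n\mu_0\le1$. It also gives $T_A\ge n$, so (3) implies $\mu^*\ge1/(4T_A)$.

If $\min\{\ell,\nu\}<K^2\mu_0$, then Lemma 2 provides a problem with $\mathcal E_t\ge e^{-8K^2\mu_0t}$ under every rule. Otherwise,

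$$\omega=\frac\ell{\mu_0}\min\Big\{\frac1{2n\mu_0},\frac\nu{\mu_0}\Big\}\ge\frac{K^2\ell}{\mu_0}\ge K^4\max\{1,n\ell\},$$

and Proposition 1 provides a problem on which $\mathcal E_t$ is unbounded under every rule. □

**Remark 1.** Since $\|A\|_{2\to1}\le\sqrt n\|A\|_2$, we have $\chi(A)\le r\|A\|_2^2/(n\bar R^2)$. For equal row norms, this is at most the squared ratio of the largest to the smallest nonzero singular value. For independent standard Gaussian entries, $\|A\|_2\lesssim\sqrt n+\sqrt d$ and $\bar R\gtrsim\sqrt d$ with high probability, so $\chi(A)\lesssim1$ at every aspect ratio. Whenever $\chi(A)$ is bounded, Theorem 1 determines $\mu^*$ up to a constant.

**Remark 2.** The regularizer in (5) need not be decomposable in the original coordinates. It is decomposable in an orthonormal basis adapted to $U$, and $U$ depends only on $A$. Algorithm 1 commutes with orthogonal changes of the feature coordinates. Hence Theorem 1 also holds for decomposable regularizers after one such change, which preserves $AA^\top$.

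## 3. SAMPLING WITH HISTORICAL GRADIENT MAPS

We now turn from the best possible rule to the rule implemented by Liu et al. (2021).

### 3.1. SPDC-AIS

With a constant mixing weight $\delta\in(0,1)$ and an exponent $\kappa>0$, SPDC-AIS is Algorithm 1 with all $\sigma_i=\sigma$ and

$$p_i^t=\frac{1-\delta}n+\delta\,\frac{|\pi_i|^\kappa}{\sum_j|\pi_j|^\kappa}.$$

Initially all $\pi_i=1$. When $i$ is drawn, $\pi_i$ is overwritten by $np_i^t(y_i^{t+1}-y_i^t)/\sigma$. For rows of unit norm, consider the step sizes

$$\tau=c\sqrt{\frac\gamma{n\lambda}},\qquad\sigma=c\sqrt{\frac{n\lambda}\gamma}.\tag{11}$$

Uniform SPDC uses $c=1/2$. So does Theorem 2 of Liu et al., which concerns current gradient maps. Their Theorem 1, which concerns SPDC-AIS, uses $c=(1-\delta)/2$.

### 3.2. Divergence Analysis

**Theorem 2.** *Fix $\delta\in(0,1)$, $\kappa>0$, and $c$ with $\sqrt2(1-\delta)<c\le1/2$. For all sufficiently large $n$, consider the ridge regression problem*

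$$d=1,\qquad a_i=1,\qquad\phi_i(z)=\frac{z^2}{2\gamma},\qquad g(x)=\frac\lambda2x^2,\qquad\lambda\gamma\le n^{-2}.$$

*Then SPDC-AIS with the step sizes (11), any $\theta\in[0,1]$, $y^0=0$, and $|x^0|^\kappa\ge n^3$ satisfies $\sup_t\mathbb E|x^t-x^*|^2=\infty$.*

The instability sustains itself. As the error grows, the newest entries of $\pi$ dominate the older ones. Almost every other index then receives nearly the minimum probability, and its importance weight produces an overshoot that enlarges the error again.

*Proof.* Put $\alpha=1-\delta$ and $\Omega=c^2/\alpha^2>2$. Fix $b\in(1,\Omega-1)$ and an integer $M\ge2$ with $b^2(1-\delta^M)>1$. Let $B=\max\{3,\,4M/(\alpha(b-1))\}$. All $O(\cdot)$ and $o(1)$ terms refer to $n\to\infty$. They depend only on $\delta,\kappa,c$, and in particular are uniform over the iterations.

If $i$ is drawn and $G=\bar x-\gamma y_i$, then

$$\begin{gathered}
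y_i^+-y_i=\frac{\sigma G}{np_i+\sigma\gamma},\qquad\pi_i^+=\frac{np_iG}{np_i+\sigma\gamma},\\
(1+\tau\lambda)x^+=x-\frac\tau n\sum_jy_j-\frac{c^2G}{np_i(np_i+\sigma\gamma)}.
\end{gathered}\tag{12}$$

Here $np_i\ge\alpha$, $\sigma\gamma\le n^{-1/2}$, and $\tau\lambda\le n^{-3/2}$.

Call an index *cold* if $np_i\le\alpha+1/n$, and *hot* if $p_i\ge n^{-1/2}$. Round $0$ consists of the first two iterations, and is *regular* if they draw the same index. Each later round ends at its first cold draw. It is *regular* if it has at most $M$ draws and all but the last are hot. Let $m_k$ be the value of $|x|$ at the end of round $k$.

We claim that, if rounds $0,\dots,k$ are regular, then at the end of round $k$:

- (a) $m_j\ge bm_{j-1}$ for $1\le j\le k$, and $\|y\|_1\le B\sigma m_k$;
- (b) $1-o(1)\le\bar x/x\le3$;
- (c) every entry of $\pi$ written in a round $j\le k$ had modulus in $[m_j/(6\Omega),\,4m_j]$.

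In the first iteration $np_i=1$. Thus (12) gives $\pi_i=(1+o(1))x^0$, $x^1=(1-c^2+o(1))x^0$, and $1/2-o(1)\le\bar x^1/x^0\le1$. The same index is drawn again with probability at least $\delta-o(1)$. In that event, $x^2$ and $\bar x^2$ both equal $x^1+o(1)x^0$, the new entry of $\pi$ equals $\bar x^1+o(1)x^0$, and $\|y^2\|_1\le2\sigma|x^0|$. Since $0.7|x^0|\le m_0\le|x^0|$, the claim holds for $k=0$.

Assume the claim for $k$, and let $\hat x$ be the value of $x$ at the start of round $k+1$. Consider up to $M$ draws of this round, each preceded within the round only by hot draws. We verify successively that, at each of them,

$$x=(1+o(1))\hat x,\qquad 1-o(1)\le G/\hat x\le3+o(1).\tag{13}$$

As long as (13) holds, each draw raises $\|y\|_1$ by at most $4\sigma m_k/\alpha$. Hence $\|y\|_1\le Bb\sigma m_k$ throughout, which makes both $\gamma y_i$ and $\frac\tau n\sum_jy_j$ equal to $o(1)m_k$. At the first draw, (13) follows from (b). At a hot draw, the last term in (12) is $O(m_k/n)$, so afterwards both $x$ and $\bar x$ equal $(1+o(1))\hat x$. This proves (13).

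At the final, cold draw of a regular round, the last term in (12) is $(\Omega+o(1))G$. Therefore $x^+/\hat x\in[-3\Omega,-b]$, which proves (a). Since $x/x^+\in[-1,0]$, we get $\bar x^+/x^+=1+\theta(1-x/x^+)\in[1,3]$, which proves (b). The entries of $\pi$ written in this round have modulus in $[m_k/2,4m_k]$, which proves (c).

We next bound the probability that round $k+1$ is regular, given that the earlier rounds are. Before each of the draws considered above, the latest entry of $\pi$ has modulus at least $m_k/(6\Omega)$. By (a) and (c), an index last drawn in round $j\le k$ satisfies

$$\frac{|\pi_i|^\kappa}{\sum_l|\pi_l|^\kappa}\le\big(24\,\Omega\,b^{\,j-k}\big)^\kappa.$$

For an index never drawn, this ratio is $O(n^{-3})$. An index is cold whenever the ratio is at most $n^{-2}$. Each regular round touches at most $M$ indices, so all but $O(\log n)$ indices are cold.

Each draw is thus cold with probability at least $\alpha-o(1)$, and neither cold nor hot with probability $O(n^{-1/2}\log n)$. Consequently, round $k+1$ is regular with conditional probability at least $1-\delta^M-o(1)$.

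If rounds $0,\dots,k$ are regular, then round $k$ ends by time $2+kM$, and $m_k\ge b^k|x^0|/2$. Hence

$$\sum_{t\le2+kM}\mathbb E|x^t|^2\ge\frac\delta8\,|x^0|^2\Big(b^2\big(1-\delta^M-o(1)\big)\Big)^k.$$

For large $n$, the right-hand side grows exponentially in $k$. As $x^*=0$, the theorem follows. □

**Remark 3.** Theorem 2 covers the standard value $c=1/2$ whenever $\delta>1-1/(2\sqrt2)\approx0.647$, and in particular for $\delta=0.8$. If instead $c\le\sqrt2(1-\delta)$, then Lemma 2(i) bounds the worst-case rate on the same matrix by $2\sqrt2(1-\delta)/T_A$. By (3), uniform sampling attains $1/(4T_A)$ there. So, for any fixed $c\le1/2$ in (11), large $n$, and $\lambda\gamma\le n^{-2}$, SPDC-AIS is slower in the worst case by a factor of at least $1/(8\sqrt2(1-\delta))$.

## 4. Conclusion

For ill-conditioned problems on any nonzero data matrix, fixed row-norm sampling gives SPDC the best worst-case mean-square rate up to a factor of $O(\log(2+\chi(A)))$, among all constant parameters and all adaptive rules with positive probabilities. For step sizes of the standard form and large $n$, the factor $1-\delta$ in SPDC-AIS is necessary up to a constant.

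These results concern guarantees over the class $\mathcal P(A,\lambda,\gamma)$, so they are compatible with the speed-ups observed for particular losses. They do not cover time-varying step-size parameters or rules that assign probability zero to some coordinates. We do not know whether the logarithm in Theorem 1 can be removed. The matrix $\operatorname{diag}(1,1/2,\dots,1/n)$ is a natural test case.
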